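\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\textup{\textsc{Reg}}}
\newcommand{\PReg}{\overline{\Reg}}
\newcommand{\eps}{\varepsilon}

\title{Swap Regret with Sublinear Noisy Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner may compare two actions before playing, in $k$ out of $T$ rounds, and each answer is wrong with probability $\delta$. Let $\gamma=k|1-2\delta|/T$. Such probes are known to reduce external regret to order $1/\gamma$, up to dimension and logarithmic factors. External regret, however, uses a comparator that gets no benefit from the answers. We ask what probes are worth against deviations that see the learner's action.

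Our main result determines the minimax swap regret with $N$ actions against an adaptive adversary. For all $T,k,\delta$ and all $N$ above an absolute constant, it equals
\[
\min\Big\{T,\ \sqrt{NT},\ N^{2/3}(T/\gamma)^{1/3},\ N^2/\gamma\Big\}
\]
up to a factor $O(\ln N)$. The algorithm runs in polynomial time and does not know $\delta$. The cube-root regime and the quadratic dependence on $N$ arise because a comparison of two actions is only ordinal: comparisons of two lotteries give $O(N\ln^2N/\gamma)$. Best-expert probes, which match pairwise probes for external regret, leave swap regret at $\Omega(\sqrt T)$ even when available in half of the rounds. For online convex optimization, we obtain pseudo-regret $O(D\ln T/\gamma)$ against every $D$-dimensional compact convex class of continuous deviations. The case of constant deviations is the main theorem of \citet{DGLR26}.
\end{abstract}

\section{Introduction}

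In online convex optimization (OCO) and in prediction with expert advice, a learner picks a decision $x_t\in K$ in each of $T$ rounds and pays an adversarial loss $f_t(x_t)\in[0,1]$. A general way to judge the learner is to fix a class $\Phi$ of \emph{deviations} $\phi:K\to K$, and to ask how much it would have saved by passing all its decisions through one of them:
\[
\Reg^\Phi_T=\sup_{\phi\in\Phi}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(\phi(x_t))\big).
\]
Constant maps give \emph{external regret}. The class of all maps on a finite set gives \emph{swap regret}, the notion that underlies learning of correlated equilibria \citep{FV97,HM00,BM07}. Affine maps of a convex set give \emph{linear swap regret}. All three grow like $\sqrt T$ in the worst case, up to logarithms.

For external regret, very little advance information is needed to beat this rate. \citet{BGIKM23} show that comparing two experts before every round makes the regret independent of $T$. \citet{Russo24} reveal the best of $N$ experts in only $k$ rounds and obtain regret $O(T\ln N/k)$. \citet{DGLR26} show that $k$ pairwise comparisons achieve the same rate, that noise costs a factor $1/|1-2\delta|$, and that the result extends to bounded convex losses.

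In these results the learner earns a surplus on probed rounds and sets it against its mistakes. A fixed comparator has no share in that surplus. Swap regret is less forgiving in two ways. A deviation is applied to $x_t$, so it inherits whatever $x_t$ reveals about the probe. Also, swap regret is a sum of nonnegative terms, one per action, so a surplus earned with one action cannot pay for mistakes made with another. This leads to our question:
\begin{center}
\emph{Do a few noisy comparisons still break the $\sqrt T$ barrier when the comparator\\ sees the learner's action, and if so, what is the optimal rate?}
\end{center}

\subsection{Our Model}

We use the probes of \citet{DGLR26}.

\begin{definition}[Noisy pairwise probe]
A \emph{$\delta$-noisy probe} of a pair $(y_1,y_2)\in K^2$ in round $t$ returns an index in $\{1,2\}$. With probability $1-\delta$ it is the index of the point with smaller loss $f_t$, and otherwise it is the other index. If the losses are equal, the index is uniform. The noise is drawn afresh for each probe.
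\end{definition}

\paragraph{Protocol.} The learner knows the horizon $T\ge3$ and the budget $k\le T$. In round $t$:
\begin{enumerate}
\item The adversary chooses a Borel function $f_t:K\to[0,1]$. An \emph{adaptive} adversary may use the history of earlier rounds. An \emph{oblivious} one fixes all losses in advance.
\item If the learner has used fewer than $k$ probes, it may issue one.
\item The learner plays any $x_t\in K$ and then observes $f_t$.
\end{enumerate}
Throughout we write
\[
\alpha=|1-2\delta|,\qquad \gamma=k\alpha/T,
\]
and we read $1/0$ as $\infty$. Constants $c,C$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{Deviations.} The set $K$ is finite, or a convex body in $\R^d$, and deviations are continuous. We treat two cases, each with a complexity parameter $\Lambda\ge1$.
\begin{itemize}
\item[(F)] $\Phi$ is finite, the losses are arbitrary, and $\Lambda=\max\{1,\ln|\Phi|\}$. Swap regret on $N\ge2$ actions has $\Lambda=N\ln N$.
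\item[(C)] $K$ is a convex body, the losses are convex, $\Phi$ is a compact convex set of maps of dimension $D\ge1$, and $\Lambda=D\ln T$. External regret has $D=d$ and linear swap regret has $D=d(d+1)$. Polynomial maps of bounded degree are also covered.
\end{itemize}

\paragraph{Regret.} Our main measure is $\E[\Reg_T^\Phi]$ against an adaptive adversary. Against an oblivious adversary we also study the \emph{pseudo-regret}
\[
\PReg^\Phi_T=\sup_{\phi\in\Phi}\ \E\Big[\sum_{t=1}^T\big(f_t(x_t)-f_t(\phi(x_t))\big)\Big].
\]

\subsection{Our Results and Technical Challenges}

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ such that the following holds for all $N\ge N_0$ and all $T,k,\delta$. Let
\[
R^\star=\min\Big\{T,\ \sqrt{NT},\ N^{2/3}(T/\gamma)^{1/3},\ N^2/\gamma\Big\}.
\]
The minimax expected swap regret with $N$ actions and $k$ $\delta$-noisy pairwise probes, against an adaptive adversary, is $\Omega(R^\star)$ and $O(R^\star\ln N)$. The upper bound is achieved in polynomial time without knowing $\delta$. The lower bound holds even if $\delta$ is known.
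\end{theorem}

Thus a constant rate of informative probes makes swap regret bounded in $T$. Ignoring logarithms, probes begin to help at $T=N/\gamma^2$. The regret then grows like $T^{1/3}$ until $T=N^4/\gamma^2$, and stays at $N^2/\gamma$ afterwards. Analogy with external regret would suggest the rate $\min\{\sqrt{NT},N/\gamma\}$, which is too small by a factor of up to $N$. Some assumption on $N$ is needed, since with two actions and $\gamma=1$ the regret can be zero.

\paragraph{General deviations.} The upper bound is a case of Theorem~\ref{thm:upper}. In both (F) and (C), that theorem gives regret $O(\Lambda^{2/3}(T/\gamma)^{1/3})$, however large $K$ is. It gives $O(\Lambda N/\gamma)$ when $|K|=N$, and $O(\Lambda\ln(2d)/\gamma)$ for linear losses on a convex body. Our lower bound uses a class with $\Lambda=O(N)$, and for that class the bounds match up to constants in every regime.

\paragraph{Convex losses.} In case (C), Theorem~\ref{thm:pseudo} gives
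\[
\PReg^\Phi_T\le O\Big(\min\Big\{\sqrt{DT\ln T},\ \frac{DT\ln T}{k|1-2\delta|}\Big\}\Big),
\]
with no Lipschitz or curvature assumption and with $\delta$ unknown. Constant deviations recover the main theorem of \citet{DGLR26}. For linear swap regret the bound is $O(d^2\ln T/\gamma)$.

\paragraph{The type of probe matters.} For external regret, best-expert probes and noiseless pairwise probes have the same minimax rate. For swap regret with four actions and $k=T/2$, pairwise probes give $O(1)$, while best-expert probes leave $\Omega(\sqrt T)$ (Theorem~\ref{thm:global}). In the other direction, comparing two \emph{lotteries} over actions lowers $N^2/\gamma$ to $N\ln^2N/\gamma$ (Theorem~\ref{thm:linear}). Revealing the full ranking of the actions on $k\le T/2$ rounds does not (Appendix~\ref{sec:lb}).

\paragraph{Our approach and the main technical insight.} A standard $\Phi$-regret algorithm keeps a distribution $\pi$ over deviations and plays from a stationary law $p$ of the chain $x\mapsto\phi(x)$, $\phi\sim\pi$. Its second-order cost in a round is
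\[
v=\E\big[(f(X)-f(\phi(X)))^2\big],\qquad X\sim p.
\]
Using a probe changes the law of the played point and destroys stationarity. We show that the damage has the right sign whenever $p$ is reweighted by a \emph{decreasing function of the loss}. The size of the gain depends on how steep that function is.

Comparing two samples from $p$ reweights by rank under $p$. This gains order $v^2$, with no reversibility assumption, and leads to the $T^{1/3}$ rate. It may gain no more: two rare actions can have very different losses and almost the same rank. To gain a multiple of $v$, we compare a sample from $p$ with a \emph{benchmark} point that is never itself played, and resample from $p$ if the benchmark wins. The benchmark can then be drawn from any law that separates loss values.

\paragraph{Lower bounds.} We arrange the actions on three paths, along each of which the loss is monotone and contains a rare jump at a hidden position. Comparisons reveal the direction of a path but nothing about the jump. The regret of an action against the average of its two neighbors is a second difference. It cancels the slope and keeps the jump, so it is a random walk that probes cannot steer. A slight curvature keeps the learner away from the ends of the paths. The adversary reverses that curvature wherever the learner has played too often.

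\subsection{On the Power of the Adversary and the Notion of Regret}

As in \citet{DGLR26}, the adversary chooses $f_t$ without knowing whether round $t$ will be probed. For external regret and an oblivious adversary, expected regret and pseudo-regret coincide. For swap regret they need not, because the best deviation depends on the realized actions. Theorem~\ref{thm:main} uses realized actions and an adaptive adversary, as do the probe-free lower bounds of \citet{BM07} and \citet{Ito20}. This choice matters: swap pseudo-regret against an oblivious adversary is only $O(N\ln N/\gamma)$ when $\delta$ is known (Theorem~\ref{thm:pseudo}). Without probes, the two formulations differ only by logarithmic factors \citep{DDFG24,PR24}.

\section{Related Work}

The closest work is \citet{DGLR26}, which builds on \citet{BGIKM23} and \citet{Russo24}. We take from it the model, a second-order bound for exponential weights in the style of \citet{REGK14}, and the plan of cancelling the second-order term with the gain from probing. That the better of two samples can pay for the instability of an online algorithm goes back to the reverse prophet inequality of \citet{BGIKM23}. Related cancellations appear in learning with abstention \citep{NZ20} and in bandits with probing \citep{Guan26}. Sublinear budgets have also been studied for directional hints \citep{BCKP21} and for best-action queries under bandit feedback \citep{BCMS26}. These works use benchmarks that do not depend on the learner's action. We know of no earlier bound on swap regret that improves on ignoring the probes.

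The reduction from $\Phi$-regret to external regret over $\Phi$, through fixed points or stationary laws, is due to \citet{BM07}, \citet{SL07} and \citet{GGM08}. Without probes, the minimax swap regret is $\Theta(\sqrt{NT\ln N})$ for long horizons \citep{BM07,Ito20}. Those lower bounds retire actions that have been played often. We borrow this idea, but we must retire actions with a very small penalty, because each position on a path is also the comparator for its neighbors. \citet{DDFG24} and \citet{PR24} treat learners that play distributions over large action sets. Linear and other finite-dimensional deviations, with linear losses and $\sqrt T$ rates, are studied by \citet{DFFPS25}, \citet{Zhang25} and \citet{AFFLS26}.

\section{Main Algorithm and Regret Guarantees}\label{sec:main}

\paragraph{Weights over deviations.} Let $\pi_1$ be uniform on $\Phi$. Given measurable losses $\ell_t:\Phi\to[0,1]$, set
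\begin{equation}\label{eq:ew}
V_t=\sum_{s\le t}\V_{\pi_s}[\ell_s],\qquad
\eta_{t+1}=\min\Big\{\frac12,\sqrt{\frac{\Lambda}{1+V_t}}\Big\},\qquad
\pi_{t+1}\propto\pi_1\exp\Big(-\eta_{t+1}\sum_{s\le t}\ell_s\Big).
\end{equation}

\begin{proposition}[{\citealp[Lemma 3.4]{DGLR26}}]
For every loss sequence, every $n$, and every distribution $q$ with $\max\{1,\mathrm{KL}(q\|\pi_1)\}\le\Lambda$,
\[
\sum_{t\le n}\big(\E_{\pi_t}[\ell_t]-\E_q[\ell_t]\big)\le2\Lambda+5\sqrt{\Lambda(1+V_n)}.
\]
\end{proposition}

In case (F), take $q$ to be the point mass at $\phi$. In case (C), our losses $\ell_t$ will be convex, and we take $q$ uniform on $(1-\frac1T)\phi+\frac1T\Phi$. Then $\mathrm{KL}(q\|\pi_1)=D\ln T$ and $\E_q[\ell_t]\le\ell_t(\phi)+1/T$. In both cases, for all $\phi\in\Phi$ and $n\le T$,
\begin{equation}\label{eq:second}
\sum_{t\le n}\big(\E_{\pi_t}[\ell_t]-\ell_t(\phi)\big)\le8\Lambda+5\sqrt{\Lambda V_n}.
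\end{equation}

A law $p$ on $K$ is \emph{stationary for $\pi$} if $\phi(X)\sim p$ whenever $X\sim p$ and $\phi\sim\pi$ are independent. One exists by the Krylov--Bogolyubov theorem, since $K$ is compact and the deviations are continuous.

\paragraph{Benchmarks.} For a loss $f$ and a distribution $\mu$, define
\[
F_\mu(u)=\PP_{b\sim\mu}[f(b)<u]+\tfrac12\PP_{b\sim\mu}[f(b)=u].
\]
This is the probability that $b\sim\mu$ wins a noiseless probe against a point of loss $u$.

\begin{definition}
Let $\kappa\in[0,1]$. A distribution $\nu$ is \emph{$\kappa$-spread} if, for every admissible loss $f$, the function $u\mapsto F_\nu(u)-\kappa u$ is nondecreasing on $f(K)$.
\end{definition}

Every distribution is $0$-spread. We give examples with $\kappa>0$ in Sections~\ref{sec:experts} and~\ref{sec:linear}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Stationary Play with Benchmark Probes}\label{alg:main}
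\KwIn{Deviation class $\Phi$, benchmark distribution $\nu$, budget $k$}
Set $\rho=k/(2T)$ if $k\ge\sqrt T$ and $\rho=0$ otherwise. Set $S=0$\;
\For{$t=1,\dots,T$}{
Let $p_t$ be stationary for $\pi_t$\;
Draw $a_t,a_t'\sim p_t$ and $b_t\sim\mu_t=\frac12(p_t+\nu)$ independently\;
With probability $\rho$, if budget remains, probe $(a_t,b_t)$ and invert the answer if $S<0$\;
Play $x_t=a_t'$ if there was a probe and the result is $b_t$. Otherwise play $x_t=a_t$\;
Observe $f_t$ and update $\pi_t$ by \eqref{eq:ew} with $\ell_t(\phi)=f_t(\phi(x_t))$\;
\If{there was a probe and $f_t(a_t)\ne f_t(b_t)$}{
Add $1$ to $S$ if the oracle's original answer was correct, and $-1$ if not\;}
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In cases \textup{(F)} and \textup{(C)}, let $\nu$ be $\kappa$-spread. For unknown $\delta$ and any adaptive adversary, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T^\Phi]\le O\Big(\min\Big\{\sqrt{\Lambda T},\ \Lambda^{2/3}(T/\gamma)^{1/3},\ \frac{\Lambda}{\kappa\gamma}\Big\}\Big).
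\]
\end{theorem}

We analyze the algorithm without the budget check. If $\rho>0$, a Chernoff bound shows that the check matters with probability at most $e^{-k/6}$. It therefore changes the expected regret by at most $2Te^{-\sqrt T/6}=O(1)$. We also assume $\Lambda\le T$, since otherwise the trivial bound $T$ suffices. We start from the decomposition
\begin{equation}\label{eq:decomp}
\Reg_T^\Phi=\underbrace{\sum_{t}\big(f_t(x_t)-\E_{\pi_t}[\ell_t]\big)}_{\text{(A)}}
+\underbrace{\sup_{\phi\in\Phi}\sum_t\big(\E_{\pi_t}[\ell_t]-\ell_t(\phi)\big)}_{\text{(B)}}.
\end{equation}
Term (B) is bounded by \eqref{eq:second}. Without probes, term (A) has mean zero. We show that probes make its mean negative.

\subsection{A comparison inequality for stationary pairs}

\begin{lemma}\label{lem:compare}
Let $X,X'$ be random points of $K$ with the same law $p$ and arbitrary dependence. For an admissible loss $f$, put $U=f(X)$, $U'=f(X')$ and
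\[
\Gamma(\mu)=\E\big[F_\mu(U)(U-U')\big].
\]
Then:
\begin{itemize}
\item[(i)] $\Gamma(p)\ge\frac14\big(\E|U-U'|\big)^2$;
\item[(ii)] $\Gamma(p)\ge\frac12\E\big[p(\{X\})\,|U-U'|\big]$;
\item[(iii)] $\Gamma(\nu)\ge\frac\kappa2\E[(U-U')^2]$ if $\nu$ is $\kappa$-spread;
\item[(iv)] $\Gamma(\mu)\le\frac12\PP[f(b)\ne U]$, where $b\sim\mu$ is independent of $X$.
\end{itemize}
\end{lemma}

\begin{proof}
For $z\in[0,1]$, let $A_z=\{U>z\ge U'\}$ and $B_z=\{U\le z<U'\}$. Since $U$ and $U'$ have the same law, these events have the same probability $w_z$. We have $U-U'=\int_0^1(\mathbf 1_{A_z}-\mathbf 1_{B_z})\,dz$ and $\E|U-U'|=2\int_0^1w_z\,dz$. For any bounded measurable $G$,
\begin{equation}\label{eq:layers}
\E[G(U)(U-U')]=\int_0^1\big(\E[G(U)\mathbf 1_{A_z}]-\E[G(U)\mathbf 1_{B_z}]\big)\,dz.
\end{equation}

Take $G=F_p$. Let $(W,W')$ be an independent copy of $(U,U')$, with corresponding events $\tilde A_z,\tilde B_z$, and let $c_z=\PP[W\le z]$. The integrand in \eqref{eq:layers} equals
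\[
\E[(F_p(U)-c_z)\mathbf 1_{A_z}]+\E[(c_z-F_p(U))\mathbf 1_{B_z}],
\]
and
\begin{align*}
F_p(u)-c_z&=\PP[z<W<u]+\tfrac12\PP[W=u]&&\text{for }u>z,\\
c_z-F_p(u)&=\PP[u<W\le z]+\tfrac12\PP[W=u]&&\text{for }u\le z.
\end{align*}
At $u=f(x)$, both right-hand sides are at least $p(\{x\})/2$. Integrating over $z$ gives (ii). Next, $W>z$ on $\tilde A_z$, so
\[
\E[(F_p(U)-c_z)\mathbf 1_{A_z}]\ge\PP[A_z,\tilde A_z,W<U]+\tfrac12\PP[A_z,\tilde A_z,W=U]=\tfrac12w_z^2,
\]
by symmetry between the two copies. The term for $B_z$ is at least $w_z^2/2$ in the same way. Hence $\Gamma(p)\ge\int_0^1w_z^2\,dz\ge(\int_0^1w_z\,dz)^2$, which is (i).

If $G$ is nondecreasing on $f(K)$, the integrand in \eqref{eq:layers} is nonnegative, because $U$ is larger on $A_z$ than on $B_z$ and the two events are equally likely. With $G(u)=F_\nu(u)-\kappa u$ this gives $\Gamma(\nu)\ge\kappa\E[U(U-U')]=\frac\kappa2\E[(U-U')^2]$, which is (iii).

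Finally, $\Gamma(\mu)=\E[(F_\mu(U)-\frac12)(U-U')]$ and $|F_\mu(u)-\frac12|\le\frac12\PP[f(b)\ne u]$. This gives (iv).
\end{proof}

\subsection{The gain from probing}

Let $\E_t$ denote expectation given the history and $f_t$. We apply Lemma~\ref{lem:compare} to $f_t$ with $X\sim p_t$ and $X'=\phi(X)$, where $\phi\sim\pi_t$ is independent of $X$. Write $v_t=\E_t[(U-U')^2]$ and $\Gamma_t=\Gamma(\mu_t)$. Since $\Gamma$ is linear in $\mu$ and $|U-U'|\le1$, parts (i) and (iii) give
\begin{equation}\label{eq:gain}
\Gamma_t\ge\frac{v_t^2}8+\frac{\kappa v_t}4.
\end{equation}
Let $\alpha_t=1-2\delta$ if $S\ge0$ at the start of round $t$, and $\alpha_t=2\delta-1$ otherwise.

\begin{lemma}\label{lem:round}
Given the history and $f_t$, the law of $x_t$ has density
\begin{equation}\label{eq:density}
x\mapsto1-\rho\alpha_t\big(F_{\mu_t}(f_t(x))-\E_t[F_{\mu_t}(U)]\big)
\end{equation}
with respect to $p_t$. Consequently,
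\[
\E_t\big[f_t(x_t)-\E_{\pi_t}[\ell_t]\big]=-\rho\alpha_t\Gamma_t
\qquad\text{and}\qquad
\E_t\big[\V_{\pi_t}[\ell_t]\big]\le\tfrac32v_t.
\]
\end{lemma}

\begin{proof}
Given $a_t=x$, the algorithm discards $a_t$ with probability $\rho\big(\frac12+\alpha_t(F_{\mu_t}(f_t(x))-\frac12)\big)$. It then plays an independent sample from $p_t$. This gives \eqref{eq:density}. The identity follows by integrating $U-U'$ against this density, since $\E_t[U-U']=0$. For the inequality, use $\V_{\pi_t}[\ell_t]\le\E_{\phi\sim\pi_t}[(f_t(\phi(x_t))-f_t(x_t))^2]$ and the fact that the density is at most $1+\rho\le\frac32$.
\end{proof}

The algorithm decides by majority vote whether to trust the oracle. The next lemma bounds the cost of wrong decisions.

\begin{lemma}\label{lem:vote}
We have $\E\big[\sum_t\rho(\alpha-\alpha_t)\Gamma_t\big]\le\min\{\alpha T,3/\alpha\}$.
\end{lemma}

\begin{proof}
Assume $\alpha>0$. Call a probe \emph{informative} if its two losses differ. By Lemma~\ref{lem:compare}(iv), $2\rho\Gamma_t$ is at most the conditional probability of an informative probe in round $t$. Also $\alpha-\alpha_t=2\alpha\ind{\alpha_t<0}$. The left-hand side is therefore at most $\alpha$ times the expected number of informative probes made while $\alpha_t<0$.

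Whether a probe is informative is decided before its noise is drawn. The successive increments of $S$ are thus i.i.d.\ signs with mean $1-2\delta$. By Hoeffding's inequality, the vote is wrong after $m$ increments with probability at most $e^{-m\alpha^2/2}$. The expected number above is at most $\min\{T,1+2/\alpha^2\}$.
\end{proof}

\subsection{Proving the regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k<\sqrt T$, then $\rho=0$ and (A) has mean zero. So \eqref{eq:second} gives $O(\sqrt{\Lambda T})$. This is the smallest of the three claimed terms, because $\gamma<T^{-1/2}$.

Otherwise $\rho\alpha=\gamma/2$. Let $\bar v=\frac1T\sum_t\E[v_t]\in[0,1]$. Combining \eqref{eq:second}, \eqref{eq:decomp} and \eqref{eq:gain} with Lemmas~\ref{lem:round} and~\ref{lem:vote} and Jensen's inequality, we get
\[
\E[\Reg_T^\Phi]\le8\Lambda+\min\{\alpha T,3/\alpha\}
+\Big(7\sqrt{\Lambda T\bar v}-\frac{\gamma T}{16}\bar v^2-\frac{\kappa\gamma T}8\bar v\Big).
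\]
The bracket is at most $7\sqrt{\Lambda T}$. Keeping only its first negative term and maximizing over $\bar v$ gives $O(\Lambda^{2/3}(T/\gamma)^{1/3})$. Keeping only the second gives $O(\Lambda/(\kappa\gamma))$.

Since $\Lambda\le T$, each of the three claimed terms is at least $\Lambda$. Finally, a minimum is at most any weighted geometric mean, so $\min\{\alpha T,3/\alpha\}$ is at most each of $\sqrt{3T}$, $3(T/\gamma)^{1/3}$ and $3/\gamma$.
\end{proof}

\subsection{Prediction with Expert Advice}\label{sec:experts}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\nu$ be uniform on the $N$ actions. If $u<u'$ are two values of $f$, each has probability at least $1/N$ under $\nu$. So $F_\nu(u')-F_\nu(u)\ge1/N\ge(u'-u)/N$, and $\nu$ is $(1/N)$-spread. Theorem~\ref{thm:upper} with $\Lambda=N\ln N$, together with the trivial bound $T$, gives $O(R^\star\ln N)$.

Each $\ell_t(\phi)$ depends only on the coordinate $\phi(x_t)$. Hence $\pi_t$ is a product of $N$ distributions over the actions, and $\V_{\pi_t}[\ell_t]$ is a variance under one of them. The law $p_t$ is a stationary distribution of an $N\times N$ stochastic matrix. A round therefore takes $\mathrm{poly}(N)$ arithmetic operations.
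\end{proof}

\subsection{Linear Losses and Lotteries}\label{sec:linear}

For affine losses on a convex body, comparisons can measure the size of loss differences as well as their sign.

\begin{theorem}\label{thm:linear}
Let $K\subset\R^d$ be a convex body and let the losses be affine. In cases \textup{(F)} and \textup{(C)}, for unknown $\delta$ and any adaptive adversary, one can guarantee
\[
\E[\Reg_T^\Phi]\le O\big(\min\{\sqrt{\Lambda T},\ \Lambda\ln(2d)/\gamma\}\big).
\]
With $N$ actions and probes that compare the expected losses of two distributions over actions, one can guarantee expected swap regret $O(N\ln^2N/\gamma)$.
\end{theorem}

\begin{proof}
By John's theorem we may choose coordinates in which $B\subseteq K\subseteq dB$, where $B$ is the Euclidean unit ball. An affine loss $f(x)=f(0)+\langle g,x\rangle$ extends to $\R^d$. Any two points $a,b\in\R^d$ can be compared by probing $(\lambda a,\lambda b)$ for a small $\lambda>0$. Benchmarks are never played, so Theorem~\ref{thm:upper} holds for any $\nu$ on $\R^d$.

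Let $L=\lceil\log_2(2d)\rceil$. Let $\nu$ be the law of $b=2^JZ$, with $Z$ standard Gaussian and $J$ independent and uniform on $\{1,\dots,L\}$. Suppose $g\ne0$, and let $w=\max_Kf-\min_Kf\le1$. Then $2\le w/\|g\|\le2d$. For some value of $J$, the standard deviation of $\langle g,b\rangle$ therefore lies in $[w,2w]$. So on $[-w,w]$ the density of $\langle g,b\rangle$ is at least
\[
\frac1L\cdot\frac{e^{-1/2}}{2w\sqrt{2\pi}}\ge\frac1{9L}.
\]
This interval contains $\langle g,x\rangle$ for all $x\in K$. Thus $\nu$ is $1/(9L)$-spread, which proves the first claim. For the second, let the actions be the vertices of the $(N-1)$-dimensional simplex, and use this $\nu$ for the simplex with $\Lambda=N\ln N$.
\end{proof}

\section{Pseudo-Regret for Convex Losses}\label{sec:pseudo}

For pseudo-regret, the weights can be updated with the law of $x_t$ in place of its realization. We show that the variance then becomes small enough for the gain $\Gamma(p_t)$ to cancel it.

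\begin{theorem}\label{thm:pseudo}
Consider case \textup{(C)}, or swap regret on $N\ge2$ actions with $\Lambda=N\ln N$. Against any oblivious adversary, a learner that knows $\delta$ can guarantee
\[
\PReg_T^\Phi\le O\big(\min\{\sqrt{\Lambda T},\ \Lambda/\gamma\}\big).
\]
For unknown $\delta$, the same holds with $(\Lambda+\ln T)/\gamma$ in place of $\Lambda/\gamma$. In case \textup{(C)} this changes only the constant.
\end{theorem}

We assume here that $\delta$ is known, and remove this assumption in Appendix~\ref{sec:unknown}. Put $\beta=\rho\alpha$. We make three changes to Algorithm~\ref{alg:main}.
\begin{enumerate}
\item In case (C), let $\bar\phi=\E_{\pi_t}[\phi]$ and $\phi^\circ=(\phi+\bar\phi)/2$. For swap regret, let $\phi^\circ=\phi$. Take $p_t$ stationary for the law of $\phi^\circ$ under $\pi_t$.
\item Draw $b_t\sim p_t$, and invert the answer exactly when $\delta>1/2$. By \eqref{eq:density}, $x_t$ has law
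\begin{equation}\label{eq:q}
q_t(dx)=\big(1-\beta(F_{p_t}(f_t(x))-\tfrac12)\big)\,p_t(dx).
\end{equation}
\item Update $\pi_t$ with $\ell_t(\phi)=\E_{y\sim q_t}[f_t(\phi(y))]$.
\end{enumerate}
Against an oblivious adversary, $\pi_t$, $p_t$ and $q_t$ are now deterministic. In this section we apply Lemma~\ref{lem:compare} with $X\sim p_t$ and $X'=\phi^\circ(X)$, and write $\Gamma_t=\Gamma(p_t)$.

\begin{lemma}\label{lem:pseudo}
Define $q_t$ and $\ell_t$ as above, with any $\beta\in[0,\frac12]$. There are numbers $J_t\ge0$ such that
\[
\E_{q_t}[f_t]-\E_{\pi_t}[\ell_t]\le-\beta\Gamma_t-\tfrac12J_t
\qquad\text{and}\qquad
\V_{\pi_t}[\ell_t]\le C(\Gamma_t+J_t).
\]
\end{lemma}

\begin{proof}
We drop the index $t$. By \eqref{eq:q} and stationarity, $q\le\frac54p$ and
\begin{equation}\label{eq:drift}
\E_q[f]-\E_\pi[\ell(\phi^\circ)]=-\beta\Gamma.
\end{equation}

\emph{Swap regret.} Take $J=0$. Each loss $\ell(\phi)=\sum_xq(x)f(\phi(x))$ is a sum over coordinates, so the coordinates $\phi(x)$ are independent under $\pi$. By Lemma~\ref{lem:compare}(ii),
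\[
\V_\pi[\ell]=\sum_xq(x)^2\,\V_\pi[f(\phi(x))]\le\tfrac{25}{16}\E\big[p(X)(U-U')^2\big]\le\tfrac{25}8\Gamma.
\]

\emph{Case (C).} All the losses $\ell_s$ are convex on $\Phi$, so $\pi$ is log-concave. Its mean $\bar\phi$ lies in the relative interior of $\Phi$. A subgradient of $\ell$ at $\bar\phi$ gives
\[
\ell(\phi)=\ell(\bar\phi)+H(\phi)+R(\phi),
\]
where $H$ is linear in $\phi-\bar\phi$ and $R\ge0$. Then $\E_\pi[H]=0$. Set $J=\E_\pi[R]=\E_\pi[\ell]-\ell(\bar\phi)\in[0,1]$. By convexity,
\begin{equation}\label{eq:mid}
\ell(\phi^\circ)=\ell(\bar\phi)+\tfrac12H(\phi)+R(\phi^\circ),\qquad0\le R(\phi^\circ)\le\tfrac12R(\phi).
\end{equation}
So $\E_\pi[\ell(\phi^\circ)]\le\E_\pi[\ell]-J/2$. Together with \eqref{eq:drift}, this proves the first claim.

Since $\ell$ takes values in $[0,1]$, we have $|\ell-\ell(\bar\phi)|\le|H|+\min\{1,R\}$. An affine function of a log-concave random vector satisfies $\E[H^2]\le C(\E|H|)^2$ \citep{Borell74}. Therefore
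\begin{equation}\label{eq:borell}
\V_\pi[\ell]\le2\E_\pi[H^2]+2J\le2C(\E_\pi|H|)^2+2J.
\end{equation}
A centered variable $Y$ satisfies $\E|Y|\le2\E|Y-y|$ for every constant $y$. Apply this with $Y=H/2$ and $y=\E_q[f]-\ell(\bar\phi)$. Using \eqref{eq:mid}, then $q\le\frac54p$, and then Lemma~\ref{lem:compare}(i),
\[
\tfrac12\E_\pi|H|\le2\,\E_\pi\big|\ell(\phi^\circ)-\E_q[f]\big|+J\le\tfrac52\E|U-U'|+J\le5\sqrt\Gamma+J.
\]
Substituting into \eqref{eq:borell} and using $J^2\le J$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo} for known $\delta$]
As before, we ignore the budget check and assume $\Lambda\le T$. By \eqref{eq:second}, Lemma~\ref{lem:pseudo} and $\beta\le\frac12$, the expected regret against a fixed $\phi$ is
\begin{equation}\label{eq:pseudo}
\sum_t\big(\E_{q_t}[f_t]-\ell_t(\phi)\big)\le8\Lambda+5\sqrt{\Lambda V_T}-\frac\beta CV_T
=O\big(\min\{\sqrt{\Lambda T},\Lambda/\beta\}\big).
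\end{equation}
If $k\ge\sqrt T$, then $\beta=\gamma/2$. Otherwise $\sqrt{\Lambda T}\le\Lambda/\gamma$.
\end{proof}

\section{Concluding Remarks}

Sublinear noisy comparisons break the $\sqrt T$ barrier even against deviations that see the learner's action. The optimal rate for swap regret has a cube-root regime and a limit that is quadratic in the number of actions. It also distinguishes best-expert probes, comparisons of actions and comparisons of lotteries.

Several questions remain. Theorem~\ref{thm:main} leaves a factor $\ln N$. We do not know the rate of expected swap regret against an oblivious adversary, which lies between our two formulations. For nonlinear convex losses we prove the $1/\gamma$ rate only for pseudo-regret, and the cube-root rate for expected regret. Finally, we make no claim of computational efficiency in case (C), where the algorithms integrate over $\Phi$ and compute a stationary law on $K$.

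\appendix

\section{Lower Bounds}\label{sec:lb}

Both lower bounds use a standard moment estimate. Let $Z$ be the final value of a bounded martingale started at $0$, and let $Q$ be the sum of its squared increments. Then $\E[Z^2]=\E[Q]$ and $\E[Z^4]\le C\,\E[Q^2]$ \citep{Burk73}. H\"older's inequality gives $\E[Z^2]\le(\E|Z|)^{2/3}(\E[Z^4])^{1/3}$. Hence, reading $0/0$ as $0$,
\begin{equation}\label{eq:mart}
\E[Z^+]=\tfrac12\E|Z|\ge c\,\frac{(\E[Q])^{3/2}}{(\E[Q^2])^{1/2}}.
\end{equation}

\subsection{Pairwise probes}

\begin{theorem}\label{thm:lower}
For $N\ge N_0$ and all $T,k,\delta$, there is a randomized adaptive adversary against which every learner has expected swap regret $\Omega(R^\star)$.
\end{theorem}

\begin{proof}
We use an integer $M$ and positive reals $g,r$, to be chosen in Step 6. Put
\[
n=\lceil240T/N\rceil,\qquad\eps=12rg/M.
\]
We require, for an absolute constant $c_2$ fixed in Step 4,
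\begin{equation}\label{eq:params}
40\le M\le\frac{N-6}3,\qquad\gamma\le g\le1,\qquad r(M+1)\le\frac1{100},\qquad1+rn\le\frac{c_2M^2}{g^2}.
\end{equation}

\medskip\noindent\textbf{Step 1: the adversary.}
There are three paths $j\in\mathbb Z_3$, each with \emph{slots} $(j,i)$ for $i=0,\dots,M+1$. Slot $(j,0)$ holds one action, the \emph{root}. Slot $(j,M+1)$ holds one action, the \emph{tip}. The other $N-6$ actions are \emph{inner}. They are divided among the remaining slots, with at least $m=\lfloor(N-6)/(3M)\rfloor$ in each. Note that $mM\ge(N-6)/6\ge N/12$.

An inner action is \emph{stale} in round $t$ if it was played at least $n$ times before round $t$. An inner slot is \emph{dead} if all its actions are stale. The number of dead slots never exceeds $T/(nm)\le M/20$. Every stale action is \emph{penalized}, except for an action whose becoming stale made its slot dead. So each slot contains an action that is never penalized. At the end of the game we pick one such action per slot and call it the slot's \emph{reference}.

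Define slopes by $\Delta_t(j,1)=-2\eps$ and, for $1\le i\le M$,
\[
\Delta_t(j,i+1)=\Delta_t(j,i)+\begin{cases}-2\eps&\text{if slot $(j,i)$ is dead in round $t$,}\\ +2\eps&\text{otherwise.}\end{cases}
\]
Since $2\eps M=24rg$, $M\ge40$, and at most $M/20$ slots are dead,
\begin{equation}\label{eq:slopes}
-2r\le\Delta_t(j,i)\le24r,\qquad\Delta_t(j,M+1)\ge2\eps(0.9M-1)\ge21rg.
\end{equation}

In each round the adversary draws two fresh independent variables. The \emph{state} $s_t$ is uniform on $\mathbb Z_3$. The \emph{jump} $\theta_t$ takes each value in $\{1,\dots,M+1\}$ with probability $r$, and is $\infty$ otherwise. Let $\sigma_{t,j}=-3,1,2$ when $j-s_t=0,1,2$ respectively, and set
\[
L_t(j,i)=\sigma_{t,j}\big(4+9ri+\ind{\theta_t\le i}\big)+\sum_{i'=1}^i\Delta_t(j,i').
\]
For an action $a$ in slot $(j,i)$, let
\[
L_t(a)=L_t(j,i)+2\eps\,\ind{a\text{ is penalized in round }t},\qquad f_t(a)=\tfrac12+\tfrac1{32}L_t(a).
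\]

\medskip\noindent\textbf{Step 2: probes do not see the jump.}
The factor multiplying $\sigma_{t,j}$ lies in $[4,5.09]$. The slopes and the penalty together contribute at most $1/4$ in absolute value. So the values of $L_t$ on the three paths lie in the disjoint intervals $[-16,-11]$, $[3,6]$ and $[7,11]$. In particular, $f_t\in[0,1]$.

By \eqref{eq:slopes}, the difference $L_t(j,i)-L_t(j,i-1)$ is at most $-3r$ if $\sigma_{t,j}<0$, and at least $7r$ if $\sigma_{t,j}>0$. The penalty is $2\eps\le0.6r$, so it cannot change the order of actions in different slots. Within a slot, the order depends only on the history. The full ranking of the actions, including ties, is therefore a function of the history and $s_t$. It follows that $\theta_t$ is independent of the triple formed by the history, $s_t$ and $x_t$.

\medskip\noindent\textbf{Step 3: the deviations.}
To each action $a$ we assign a distribution $P_a$ over slots.
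\begin{itemize}
\item For an inner action in slot $(j,i)$, it is uniform on $(j,i-1)$ and $(j,i+1)$.
\item For the root of path $j$, it is a uniformly random root slot with probability $\lambda=10r/(4+10r)$, and $(j,1)$ otherwise.
\item For the tip of path $j$, it is the point mass at $(j,M)$.
\end{itemize}
Let $n_a$ be the total number of plays of $a$, and let
\[
R_a=\sum_{t:\,x_t=a}\big(L_t(a)-\E_{(j',i')\sim P_a}[L_t(j',i')]\big).
\]
A swap function can leave $a$ unchanged or send it to the reference of any slot, separately for each $a$. References carry no penalty, so
\begin{equation}\label{eq:sumR}
32\,\Reg_T^\Phi\ge\sum_aR_a^+.
\end{equation}

\medskip\noindent\textbf{Step 4: inner actions.}
Fix $a$ in an inner slot $(j,i)$, and let $\tau=\min\{n_a,n\}$. A play of $a$ in round $t$ adds $\zeta_t+e_t$ to $R_a$, where
\[
\zeta_t=\tfrac12\sigma_{t,j}\big(\ind{\theta_t=i}-\ind{\theta_t=i+1}\big).
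\]
If $a$ is not stale, then $e_t=-\eps$. If $a$ is stale, then it is penalized or its slot is dead, and in both cases $e_t\ge\eps$. With $Z=\sum_t\ind{x_t=a}\zeta_t$, we obtain
\begin{equation}\label{eq:Ra}
R_a\ge Z+\eps(n_a-2\tau)\ge Z-\eps\tau.
\end{equation}

By Step 2, $Z$ is the final value of a martingale. Let $Z'$ be its value when stopped after the $n$-th play of $a$, or at time $T$ if there is no such play. Let $H$ count the nonzero increments up to that time. Each has absolute value in $[\frac12,\frac32]$, and $\E[H]=2r\E[\tau]$. Given any history, the expected number of nonzero increments still to be counted is at most $2rn$. Expanding the square therefore gives $\E[H^2]\le(1+4rn)\E[H]$. By conditional Jensen and \eqref{eq:mart}, there is an absolute $c_1>0$ with
\[
\E[Z^+]\ge\E[(Z')^+]\ge\frac{c_1r}{\sqrt{1+rn}}\,\E[\tau]\ge3\eps\,\E[\tau].
\]
The last inequality is the last condition in \eqref{eq:params}, with $c_2=(c_1/36)^2$. Now use $2R_a^+\ge R_a+R_a^+$ and both bounds in \eqref{eq:Ra}:
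\begin{equation}\label{eq:inner}
2\,\E[R_a^+]\ge\eps\,\E[n_a-2\tau]+\E[Z^+]-\eps\,\E[\tau]\ge\eps\,\E[n_a].
\end{equation}

\medskip\noindent\textbf{Step 5: roots and tips.}
We average each increment of $R_a$ over $\theta_t$, as Step 2 allows. The three roots have values $4\sigma_{t,j}$, which sum to zero. A play of the root of path $j$ therefore has mean increment
\[
4\lambda\sigma_{t,j}+(1-\lambda)(-10r\sigma_{t,j}+2\eps)=2(1-\lambda)\eps\ge\eps,
\]
whatever the state. So the conclusion of \eqref{eq:inner} also holds for roots.

By \eqref{eq:slopes}, a play of the tip of path $j$ has mean increment at least $10r\sigma_{t,j}+21rg$. Let $Y_t=\sigma_{t,j}$ if $x_t$ is the tip of path $j$, and $Y_t=0$ if $x_t$ is not a tip. Condition on the history and on the learner's own randomness. If the learner does not probe, $Y_t$ has mean zero. The same holds if it probes two actions in the same slot.

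For any other probe, the answer can be generated as a fair coin with probability $1-\alpha$, and as a fixed binary function of $s_t$ with probability $\alpha$. Such a function is constant, or splits the states into sets of sizes one and two. Over a set of one, two or three states, the values of $\sigma_{t,j}$ sum to at least $-3$, $-2$ or $0$ respectively. So the mean of $Y_t$ is at least $-5\alpha/3$.

There are at most $k$ probes, so $\sum_t\E[Y_t]\ge-\frac53\gamma T$. Writing $T_{\rm tip}$ for the expected number of plays of tips,
\[
\sum_{a\text{ tip}}\E[R_a]\ge21rg\,T_{\rm tip}-\tfrac{50}3rgT.
\]
If $T_{\rm tip}\ge5T/6$, this is at least $\frac56rgT\ge\eps T$. Otherwise, summing \eqref{eq:inner} over inner actions and roots gives $\sum_a\E[R_a^+]\ge\eps T/12$. By \eqref{eq:sumR}, in both cases
\[
\E[\Reg_T^\Phi]\ge\eps T/384.
\]

\medskip\noindent\textbf{Step 6: the parameters.}
Fix an integer $M_0\ge40$ with $c_2M_0^2\ge2$. Let $N_0=3M_0+6$ and $c_3=\min\{c_2/482,\,1/(200M_0^3)\}$. Set
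\begin{gather*}
h=\max\{1,T/N\},\qquad g=\max\{\gamma,h^{-1/2}\},\qquad y=(g^2h)^{1/3}\ge1,\\
M=\min\big\{\lfloor M_0y\rfloor,\lfloor(N-6)/3\rfloor\big\}\ge M_0,\qquad r=\frac{c_3M^2}{g^2h}.
\end{gather*}
Then $r(M+1)\le2c_3M_0^3\le1/100$. Since $n\le241h$, both $1$ and $rn$ are at most $c_2M^2/(2g^2)$. So \eqref{eq:params} holds, and
\[
\eps T=\frac{12c_3MT}{gh}.
\]
If $T\le N$, then $g=h=1$ and $\eps T=\Omega(T)$. If $T>N$, then $\eps T=12c_3MN/g$. When $g=\sqrt{N/T}$, this is $\Omega(\sqrt{NT})$. When $g=\gamma$, we use $M\ge\min\{y,N/12\}$ and get $\Omega(\min\{N^{2/3}(T/\gamma)^{1/3},N^2/\gamma\})$.
\end{proof}

The proof has two further consequences. First, it uses only maps obtained by choosing the references, in at most $2^N$ ways, and then one of at most five images for each action. This class has $\Lambda=O(N)$. For it, Theorem~\ref{thm:upper} with $\kappa=1/N$ and the trivial bound $T$ give $O(R^\star)$. So all three terms of Theorem~\ref{thm:upper} are attained up to constants.

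Second, suppose that $k\le T/2$ and that each probe reveals the entire ranking without noise. Step 2 still holds, and in Step 5 we have $\sum_t\E[Y_t]\ge-3k$. The lower bound therefore holds with $\gamma=2k/T$.

\subsection{Best-expert probes}

A \emph{best-expert probe} reveals, without noise, an action of minimum loss in the current round \citep{Russo24}.

\begin{theorem}\label{thm:global}
With four actions and $k\le T/2$ best-expert probes, every learner has swap pseudo-regret $\Omega(\sqrt T)$ on some fixed loss sequence.
\end{theorem}

\begin{proof}
Let $\xi_t\in\{-1,1\}$ and $z_t\in\{0,1\}$ be independent and uniform, and set
\[
f_t=\Big(\frac18+\frac{\xi_t}{16},\ \ \frac18-\frac{\xi_t}{16},\ \ z_t,\ \ 1-z_t\Big).
\]
A probe reveals only $z_t$. It suffices to bound the average of the pseudo-regret over these sequences.

Suppose that actions $1$ and $2$ together are played at most $T/4$ times in expectation. Then actions $3$ and $4$ are played on at least $T/4$ unprobed rounds in expectation. Consider the map that sends both to action $1$. It saves $3/8$ in expectation on each such round, and loses at most $1/8$ in expectation on each probed round. The regret is at least $3T/32-T/16=T/32$.

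Otherwise one of the first two actions, say action $1$, is played at least $T/8$ times in expectation. Let $w_t$ be the probability that $x_t=1$ given the loss sequence. It depends only on $f_1,\dots,f_{t-1}$ and $z_t$. So $Z=\sum_tw_t\xi_t$ is the final value of a martingale. The identity map and the map that sends $1$ to $2$ show that the pseudo-regret is at least $Z^+/8$. Here $Q=\sum_tw_t^2$ satisfies $Q\le T$, and $\E[Q]\ge T/64$ by Cauchy--Schwarz. Now \eqref{eq:mart} gives $\E[Z^+]=\Omega(\sqrt T)$.
\end{proof}

\section{Pseudo-Regret with Unknown Noise}\label{sec:unknown}

The update in Section~\ref{sec:pseudo} uses the exact law of $x_t$, which depends on $\delta$. We randomize the probing rate so that this law becomes known, up to a negligible error.

\begin{proof}[Proof of Theorem~\ref{thm:pseudo} for unknown $\delta$]
If $k<\sqrt T$, the algorithm of Section~\ref{sec:pseudo} has $\beta=0$ and does not use $\delta$. So let $k\ge\sqrt T$, $\rho=k/(2T)$, $\Lambda\le T$ and $L=8\ln T$. We never probe at a rate above $\rho$, so the budget check again costs $O(1)$. Give each informative probe the sign $+1$ if its answer was correct, and $-1$ if not. The algorithm has three stages, and stops wherever it is at time $T$.

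During the first two stages it makes one run of the algorithm of Section~\ref{sec:pseudo} with $\beta=0$. It always plays $a_t$, but it still probes $(a_t,b_t)$ with probability $\rho$ and records the signs. The laws $p_t$ are deterministic here. So the signs are i.i.d.\ with mean $1-2\delta$, and they are independent of the times at which informative probes occur.
\begin{enumerate}
\item Stage 1 ends at the first $m$ for which the sum of the first $m$ signs has absolute value at least $2\sqrt{Lm}$. Let $o$ be the sign of that sum, and let $B=\lceil\sqrt{Lm}\rceil$. Necessarily $m\ge4L$, so $B\le m$.
\item Stage 2 collects exactly $4m$ further signs and multiplies them by $o$. Let $\tau$ be the first index at which their partial sum equals $B$, or $4m$ if there is none.
\item Stage 3 restarts the algorithm of Section~\ref{sec:pseudo}. It inverts answers if $o=-1$ and probes with probability $\rho\tau/(4m)$. In \eqref{eq:q} it uses the value $\beta=\rho B/(4m)$.
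\end{enumerate}

Let $\mathcal G$ be the event that, throughout Stage 1, the sum of the first $j$ signs is within $\sqrt{Lj}$ of $j(1-2\delta)$. By Hoeffding's inequality and a union bound, $\PP[\mathcal G]\ge1-2T^{-3}$. On $\mathcal G$, Stage 1 uses at most $\lceil9L/\alpha^2\rceil\le10L/\alpha^2$ signs. If it ends, then $o$ is the sign of $1-2\delta$ and $\alpha m\ge\sqrt{Lm}$.

\emph{Stages 1 and 2.} Let $T_0\le T$ be their last round. The event $\{t\le T_0\}$ is determined before round $t$. By \eqref{eq:second} and Lemma~\ref{lem:pseudo}, the expected regret against a fixed $\phi$ in these stages is at most
\[
\E\Big[8\Lambda+5\sqrt{\Lambda V_{T_0}}-\frac12\sum_{t\le T_0}J_t\Big].
\]
This is $O(\sqrt{\Lambda T})$. Since $V_{T_0}\le C\sum_{t\le T_0}(\Gamma_t+J_t)$, it is also $O\big(\Lambda+(\Lambda\,\E[\sum_{t\le T_0}\Gamma_t])^{1/2}\big)$. By Lemma~\ref{lem:compare}(iv), $2\rho\,\E[\sum_{t\le T_0}\Gamma_t]$ is at most the expected number of signs collected, which is at most $50L/\alpha^2+1$. The second bound is therefore
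\[
O\Big(\Lambda+\sqrt{\Lambda\ln T/(\rho\alpha^2)}\Big)=O\big((\Lambda+\ln T)/\gamma\big).
\]

\emph{Stage 3.} The complement of $\mathcal G$ contributes $O(1)$. Condition on an outcome of Stage 1 in $\mathcal G$, and on a value $T_0<T$. The signs of Stage 2 remain i.i.d. After multiplication by $o$, their sum has mean $4m\alpha\ge4\sqrt{Lm}$. Since $B\le2\sqrt{Lm}$, Hoeffding's inequality shows that the partial sums miss $B$ with probability at most $T^{-4}$. Wald's identity then gives
\[
B-5mT^{-4}\le\alpha\,\E[\tau]\le B,
\qquad\text{so}\qquad
\Big|\alpha\,\E\Big[\frac{\rho\tau}{4m}\Big]-\beta\Big|\le T^{-4}.
\]
Under our conditioning, $p_t$ and $q_t$ in Stage 3 are deterministic, because the updates use $\beta$ and not $\tau$. The density \eqref{eq:density} is affine in the probing probability. So the conditional law of $x_t$, averaged over $\tau$, is within $T^{-4}$ of $q_t$ in total variation. Hence \eqref{eq:pseudo} bounds the expected regret of Stage 3 against $\phi$, up to an additive $O(1)$. Finally,
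\[
\beta\ge\frac\rho4\sqrt{L/m}\ge\frac{\rho\alpha}{13}=\frac\gamma{26}.
\]
Adding the bounds for the stages completes the proof.
\end{proof}

\end{document}
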